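# Local Polynomial Estimation in the Promotion Time Cure Model without a Parametric Baseline or Observed Cures

Claude

*Autonomous unpublished manuscript*

## Abstract

In studies with long-term survivors, follow-up usually ends before anyone is known to be cured, and the form of the baseline distribution is rarely known. This paper studies local polynomial estimation of cure rates in the Yakovlev promotion time model with an unspecified baseline, $d$ covariates and covariate-dependent censoring. Of late follow-up we assume only what identifiability requires. The estimated covariate effect equals the known-baseline estimate plus a centered mean of independent variables, whose order $\rho_n$ solves an explicit equation. With bandwidth $h$, the known-baseline estimate can be reproduced if and only if $nh^d\rho_n^2\to0$. Under regular variation the additional term has a stable limit, and we prove that this limit is an efficiency bound in the convex order. For a covariate effect of smoothness $s$, the minimax rate is $n^{-s/(2s+d)}+\rho_n$, whatever the tail of the censoring law. It is attained in mean square with the second largest failure time as the cure threshold, whereas the customary largest failure time can lose a power of $n$.

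## 1 Introduction

When a treatment removes the risk of relapse for some patients, the population survival curve has a positive limit, and the dependence of this limit on covariates is often the main object of a study. The Yakovlev promotion time cure model (Yakovlev and Tsodikov (1996); Chen et al. (1999)) describes such data by
$$
P(T>t\mid X)=\exp\{-\theta(X)F(t)\},\qquad \theta(X)=\exp\{m(X)\}, \tag{1}
$$
where $T$ is the failure time, $X$ is the covariate and $F$ is a baseline distribution function. The cure rate is $\pi(x)=\exp\{-\theta(x)\}$.

Lin and Huang (2019) estimate $m$ by local polynomial likelihood. Their main result, Theorem 2, states that the estimate is asymptotically normal, with the same limit as if $F$ were known. It treats one covariate and rests on two strong assumptions. First, $F$ belongs to a known parametric family. Second, a positive fraction of subjects is followed forever and is thus seen to be cured. In applications the second assumption is imitated by declaring cured everyone who survives past a threshold, customarily the largest failure time (Laska and Meisner (1992); Zeng et al. (2006)). Lin and Huang leave open how to choose this threshold on statistical grounds and how it affects the estimated cure rate.

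Other work leaves $F$ unspecified. Zeng et al. (2006) and Beyhum et al. (2022) take $\theta$ parametric, and Chen and Du (2018) use smoothing splines. Results for the nonparametric Cox model (Fan et al. (1997); Linton et al. (2003); Chen et al. (2010); Ghosal et al. (2026)) concern relative risks, or a horizon at which a positive fraction is still at risk. Unless that horizon exhausts $F$, they determine $m$ only up to a constant, which does not determine the cure rate. The kernel estimates of Xu and Peng (2014) and López-Cheda et al. (2017) need sufficient follow-up at the covariate value of interest.

In this paper we remove both assumptions, in any dimension, and determine the cost of doing so. We obtain the limit law of the local polynomial estimate, a necessary and sufficient condition for estimating as if $F$ were known, the minimax rate for each censoring law, and a threshold that attains it. When the limit is not normal, we show that it is still the best possible among asymptotically unbiased estimates. We are not aware of earlier results of this kind for model (1).

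The closest work on late follow-up has no covariates. Normal limits for the Kaplan–Meier plateau require a finite variance integral (Gill (1983); Maller and Zhou (1992)). Chen and Lo (1997) characterize the slower rates that arise otherwise by approximating the estimate with an average of independent variables, and our expansion follows that idea. Slow rates and stable limits also occur in inverse probability weighting (Khan and Tamer (2010); Ma and Wang (2020)). Lower bounds tailored to each distribution are known for estimating a mean (Dang et al. (2023)).

Section 2 gives the algorithm and Theorems 1–4. Section 3 works out three examples, and Section 4 discusses what remains open. The conditions and all proofs are in the Appendix.

## 2 Methodology

### 2.1 Estimation

We observe $n$ independent copies of $(Y,\Delta,X)$, where $Y=\min(T,C)$, $\Delta=I(T<C)$ and $X\in[0,1]^d$. The censoring time $C\in[0,\infty]$ is independent of $T$ given $X$. Put $N_i(t)=\Delta_iI(Y_i\le t)$. The function $m$ has Hölder smoothness $s>0$. Neither the density of $X$ nor the censoring law needs to be continuous in $x$.

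Let $\mathbf z(u)$ be the vector of monomials of degree at most $p$, starting with $1$, and let $e_1=(1,0,\dots,0)^T$. For a point $x\in[0,1]^d$, a kernel $K$ and a bandwidth $h$, write $K_i=K((X_i-x)/h)$ and $\mathbf z_i=\mathbf z((X_i-x)/h)$. With a working baseline $H\ge0$, the local likelihood of Lin and Huang (2019) is, up to terms free of $\beta$,
$$
\ell(\beta;H)=\frac1{nh^d}\sum_{i=1}^nK_i\{\Delta_i\mathbf z_i^T\beta-\exp(\mathbf z_i^T\beta)H(Y_i)\}. \tag{2}
$$
Let $\hat\beta(H)$ be its unique maximizer, or $0$ if there is none. When the maximizer exists and is unique,
$$
\hat\beta(H/\nu)=\hat\beta(H)+e_1\log\nu\qquad(\nu>0). \tag{3}
$$
Thus the level of $m$ is tied to the total mass of the baseline, which depends on late follow-up.

We learn the relative risks from an initial period $[0,t_0]$, and then pool the late failures over all covariate values. The algorithm requires no alternation between $m$ and $F$.

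1. Split the sample into two halves, and partition $[0,1]^d$ into cubes $Q$ of small side $\epsilon$ with centers $x_Q$. Put $\mathbf z_Q(u)=\mathbf z((u-x_Q)/\epsilon)$. For each half $\mathcal I$, $u\in Q$ and $t\le t_0$, compute
$$
G_Q(t)=\sum_{j\in\mathcal I}I(X_j\in Q,Y_j\ge t)\,\mathbf z_Q(X_j)\mathbf z_Q(X_j)^T,
$$
$$
\omega_j(t,u)=I(X_j\in Q,Y_j\ge t)\,\mathbf z_Q(u)^TG_Q(t)^{+}\mathbf z_Q(X_j),\qquad
\hat\Lambda_{\mathcal I}(t\mid u)=\sum_{j\in\mathcal I}\int_0^t\omega_j(\cdot,u)\,dN_j ,
$$
where $^+$ is the Moore–Penrose inverse.

2. For subject $i$, let $\hat\vartheta_i=\max\{\hat\Lambda_{\mathcal I}(t_0\mid X_i),1/n\}$, using the half that does not contain $i$. Put $\hat B(t)=\sum_i\hat\vartheta_iI(Y_i\ge t)$.

3. With $\bar\Lambda(t)=\sum_{\mathcal I}\int\hat\Lambda_{\mathcal I}(t\mid u)\,du$, estimate $F(t)/F(t_0)$ by
$$
\hat A(t)=\min\Big\{1,\sup_{t'\le t}\frac{\bar\Lambda(t')}{\bar\Lambda(t_0)}\Big\}\quad(t\le t_0),\qquad
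\hat A(t)=1+\sum_{i:\,t_0<Y_i\le t}\frac{\Delta_i}{\hat B(Y_i)}\quad(t>t_0).
$$
If $\bar\Lambda(t_0)\le0$, set $\hat A=1$ on $[0,t_0]$.

4. For $k=1$ or $2$, let the cure threshold $\hat\zeta_k$ be the $k$-th largest failure time, or $t_0$ if fewer than $k$ failures occur after $t_0$. Set $\hat F_k(t)=\hat A(t\wedge\hat\zeta_k)/\hat A(\hat\zeta_k)$.

5. Report $\hat m_k(x)=e_1^T\hat\beta(\hat F_k)$ and $\hat\pi_k(x)=\exp\{-e^{\hat m_k(x)}\}$.

Step 1 is a local form of Aalen's (1989) least squares estimate, as in Li and Doss (1995). Step 2 uses cross-fitting with undersmoothing (Newey and Robins (2018)). Step 3 combines marginal integration (Linton et al. (2003)) with Breslow's (1972) estimate.

The information in late follow-up is described by
$$
y(t)=E\{\theta(X)I(Y\ge t)\},\qquad W=\Delta/y(Y),\qquad L(v)=\int\min\{v,1/y\}\,dF ,
$$
with $W=0$ when $\Delta=0$. Since $m$ is bounded, $y(t)$ is within constant factors of the marginal probability $P(C\ge t)$.

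**Lemma 1.** *Under conditions (A), $E\{Wg(Y)\}=\int g\,dF$ for every $g\ge0$. The equation*
$$
\rho=\int\min\Big\{1,\frac1{n\rho\,y(t)}\Big\}\,dF(t),\qquad\text{equivalently}\qquad n\rho^2=L(n\rho), \tag{4}
$$
*has a unique positive root $\rho_n$. Moreover $n^{-1/2}\lesssim\rho_n\to0$ and $n\rho_n^2\to\int dF/y\in(0,\infty]$.*

Here and below, $\lesssim$ hides a factor that depends only on the constants in conditions (A), and not otherwise on $F$ or the censoring law.

Suppose, for instance, that $P(C\ge t)\asymp\{1-F(t)\}^\kappa$. Then $L(v)$ has order $1$, $\log v$ or $v^{1-1/\kappa}$ for $\kappa<1$, $\kappa=1$ or $\kappa>1$, and respectively
$$
\rho_n\asymp n^{-1/2},\qquad \rho_n\asymp(\log n/n)^{1/2},\qquad \rho_n\asymp n^{-1/(1+\kappa)}. \tag{5}
$$
The algorithm does not use $\rho_n$ or $\kappa$.

### 2.2 Asymptotic Properties

The first theorem bounds the risk and compares the two thresholds.

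**Theorem 1.** *Assume conditions (A).*

*(a) For $k=1,2$, all $n\ge2$ and all $x\in[0,1]^d$,*
$$
\Big\{E\sup_t|\hat F_k(t)-F(t)|^k\Big\}^{1/k}\lesssim\rho_n+\epsilon^s,\qquad
\big\{E|\hat\pi_k(x)-\pi(x)|^k\big\}^{1/k}\lesssim h^s+(nh^d)^{-1/2}+\rho_n .
$$

*(b) Let $h=n^{-1/(2s+d)}$ and $P(C\ge t)\asymp\{1-F(t)\}^\kappa$ with $\kappa>1+d/(2s)$. Then*
$$
\liminf_n n^{1/\kappa}E\{\hat\pi_1(x)-\pi(x)\}^2>0 .
$$

In the setting of (b), the mean squared error of $\hat\pi_2(x)$ is $O(n^{-2s/(2s+d)}+n^{-2/(1+\kappa)})$. Moving the threshold back by one failure therefore gains a power of $n$. This is related to the classical benefit of deleting extreme terms from a sum (Mori (1976)).

For the limit law, let $\mathbf z(u)^T\beta^0$ be the Taylor polynomial of $u\mapsto m(x+hu)$ of degree $\lceil s\rceil-1$. Define
$$
S_j=h^{-d}E(K_1^j\Delta_1\mathbf z_1\mathbf z_1^T)\quad(j=1,2),\qquad
b_n=S_1^{-1}h^{-d}E[K_1\Delta_1\mathbf z_1\{m(X_1)-\mathbf z_1^T\beta^0\}]=O(h^s),
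$$
$$
\xi_n=\frac1{n\rho_n}\sum_{i=1}^n(W_i-1),\qquad \delta_n=(nh^d)^{-1/2}+\rho_n .
$$

**Theorem 2.** *Fix a law satisfying conditions (A), and let $nh^d\to\infty$ and $nh^{2s+d}=O(1)$.*

*(a) We have*
$$
\hat\beta(\hat F_1)=\hat\beta(F)+\rho_n\xi_ne_1+o_p(\delta_n), \tag{6}
$$
$$
\hat\beta(F)=\beta^0+b_n+(nh^d)^{-1/2}\{S_1^{-1}S_2^{1/2}Z_n+o_p(1)\}, \tag{7}
$$
*where $Z_n\to N(0,I)$ in distribution, $E|\xi_n|\le3$, and $Z_n$ and $\xi_n$ are asymptotically independent.*

*(b) If $nh^d\rho_n^2\to0$, then for $k=1,2$ we have $\sqrt{nh^d}\{\hat\beta(\hat F_k)-\hat\beta(F)\}\to0$ in probability, and*
$$
\sqrt{nh^d}\,S_2^{-1/2}S_1\{\hat\beta(\hat F_k)-\beta^0-b_n\}\to N(0,I).
$$

*(c) If $L$ is unbounded and regularly varying at infinity with index $2-\alpha$, where $1<\alpha\le2$, then $\xi_n$ converges in distribution to the mean-zero stable variable $\xi$ with*
$$
Ee^{-\lambda\xi}=\exp\{\Gamma(3-\alpha)\lambda^\alpha/\alpha\},\qquad\lambda\ge0 . \tag{8}
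$$

Take $d=1$, $s=p+1$, an interior $x$ and the continuity assumptions of Lin and Huang (2019). Then the bias and variance in (b) reduce to those derived in their proof, because $E[\{\Delta-\theta(X)F(Y)\}^2\mid X]=E(\Delta\mid X)$. Observed cures force $\rho_n\asymp n^{-1/2}$, so the condition in (b) is automatic in their setting. It can also hold when $\int dF/y=\infty$. The additional term in (6) is the same at all $x$, and affects only the intercept.

The next theorem shows that no other estimate avoids this term. Given a law $P$ satisfying (A), let $\mathcal N(P)$ consist of the laws $P'$ that satisfy (A) with $2R$ in place of $R$, give $(X,C)$ the same distribution as $P$, and have a baseline with $dF'\le2\,dF$. Throughout, $\rho_n$ is computed under $P$.

Put $w(t)=1/\{n\rho_ny(t)\}$. For $0\le\lambda\le1$, let $P_{n,\lambda}$ be obtained from $P$ by multiplying the failure hazard by $e^{-\lambda w(t)}$. These laws belong to $\mathcal N(P)$ for large $n$.

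**Theorem 3.** *Let $P$ and $h$ be as in Theorem 2.*

*(a) The minimax mean absolute error and the minimax root mean squared error for $\pi(x)$ over $\mathcal N(P)$ both have exact order $n^{-s/(2s+d)}+\rho_n$. Both orders are attained by $\hat\pi_2(x)$ with $h=n^{-1/(2s+d)}$. If $\int dF/y=\infty$, the minimax mean absolute error for $F(t_0)$ is at least of order $\rho_n$.*

*(b) If $nh^d\rho_n^2\not\to0$, no estimate $m_n^*$ satisfies $\sqrt{nh^d}\{m_n^*-e_1^T\hat\beta(F')\}\to0$ in probability uniformly over $P'\in\mathcal N(P)$.*

*(c) Let $L$ be as in Theorem 2(c). Suppose that, under $P_{n,\lambda}$ for each $\lambda\in[0,1]$, the error of an estimate $m_n^*$ of $m(x)$, divided by $\rho_n$, has a limit law with mean zero. If $\xi^*$ has the limit law under $P$, then*
$$
E\Phi(\xi^*)\ge E\Phi(\xi)\qquad\text{for every convex }\Phi .
$$
*When $nh^d\rho_n^2\to\infty$, the estimate $\hat m_1(x)$ satisfies the hypothesis and attains equality.*

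Part (b) makes the condition of Theorem 2(b) necessary. In part (c), the stable law (8) takes the place of the usual normal efficiency bound. For $\alpha<2$ it follows that $E|\xi^*|^\alpha=\infty$, so centered normal limits at rate $\rho_n$ are impossible. That unbiasedness can force infinite variance is known in other singular problems (Liu and Brown (1993)); here the best law is identified. The proof is a Lehmann–Scheffé argument in the limit experiment.

Confidence intervals can be formed without knowing which term dominates. We use self-normalized subsampling, following Romano and Wolf (1999) and Ma and Wang (2020). Let $\hat S_j=(nh^d)^{-1}\sum_iK_i^j\Delta_i\mathbf z_i\mathbf z_i^T$ and
$$
\hat\sigma^2=\frac{e_1^T\hat S_1^{-1}\hat S_2\hat S_1^{-1}e_1}{nh^d},\qquad
\hat W_i=\frac{n\Delta_i}{\hat A(\infty)\hat B(Y_i)},\qquad
\hat\rho^2=n^{-2}\sum_i\hat W_i^2 .
$$
Form $\lfloor n/l\rfloor$ disjoint blocks of $l$ subjects, where $l\to\infty$ and $\log l/\log n\to0$. In each block compute $|\sum(\hat W_i-1)|/(\sum\hat W_i^2)^{1/2}$, taken as $\infty$ if the denominator is zero. Let $\hat q$ be the empirical $1-\tau$ quantile of these ratios, and let $q$ be the $1-\tau/2$ standard normal quantile.

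**Theorem 4.** *In the setting of Theorem 2, let $nh^{2s+d}\to0$, and let $L$ be regularly varying with an unknown index in $[0,1)$; bounded $L$ is allowed. The interval $\hat m_1(x)\pm(q\hat\sigma+\hat q\hat\rho)$ has length $O_p(\delta_n)$ and asymptotic coverage at least $1-2\tau$. The coverage tends to $1-\tau$ if $nh^d\rho_n^2$ tends to $0$ or to $\infty$.*

## 3 Examples

**Example 1: Cures are observed.** Suppose $P\{F(C)=1\}>0$. This covers both infinite follow-up and a finite time beyond which no failure occurs. Then $y$ is bounded below $F$-almost everywhere and $\rho_n\asymp n^{-1/2}$. Theorem 2(b) always applies, so a parametric baseline brings no first-order gain to the local likelihood estimate.

**Example 2: Exponential baseline and censoring.** Let $X$ be uniform on $[0,1]$, let $m$ be twice continuously differentiable, and take $p=1$ and $h=n^{-1/5}$. Let $F$ be exponential with rate $\gamma$, and let $C$ be exponential with rate $\kappa\gamma$, independently of $X$. Nobody is seen to be cured. Here $y(t)\sim E\{\theta(X)e^{-\theta(X)}\}\{1-F(t)\}^\kappa$, so $L$ is regularly varying with index $\max(0,1-1/\kappa)$. Theorems 2 and 3 give the following.

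| Censoring | Minimax rate | Limit law of $\hat m_1(x)$ |
|---|---|---|
| $\kappa<3/2$ | $n^{-2/5}$ | normal, as with known $F$ |
| $\kappa=3/2$ | $n^{-2/5}$ | normal plus an independent stable law of index $5/3$ |
| $\kappa>3/2$ | $n^{-1/(1+\kappa)}$ | stable of index $1+1/\kappa$ |

The classical finite variance condition covers only $\kappa<1$. At $\kappa=2$, the root mean squared error is at least of order $n^{-1/4}$ with the largest failure time as threshold, and $O(n^{-1/3})$ with the second largest.

**Example 3: Follow-up is insufficient at almost every covariate value.** In Example 2, take instead $C=t_0-(\log X)/(\kappa\gamma)$. Near any $x>0$, follow-up ends at a bounded time at which $F<1$, so data near $x$ cannot identify $\pi(x)$. Nevertheless $y(t)$ is again asymptotic to a constant multiple of $\{1-F(t)\}^\kappa$, and the table is unchanged.

## 4 Discussion

In model (1), the error of the cure rate separates into a local smoothing error and a global error due to late follow-up. The order of the second depends on censoring only through its marginal law, and it does not depend on the dimension.

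The results also extend the root-$n$ rate that Lin and Huang (2019) state for a parametric baseline. If $s>d/2$, take $a\ge1/(2s)$ in (A7). Theorems 1(a) and 3(a) then show that an unspecified $F$ is estimable at the root-$n$ rate over $\mathcal N(P)$ exactly when $\int dF/y<\infty$.

Several questions remain. We have not determined the optimal rate for $F$ when $s\le d/2$, although the results for the cure rate hold for all $s>0$. The bandwidth and $t_0$ are inputs to the method. The coverage in Theorem 4 is for a fixed law and need not be exact when the two errors have the same order. Finally, finite-sample performance has not been studied numerically.

## 5 Appendix

**Conditions (A).** Fix $s>0$ and $R>1$.

- **(A1)** $K\ge0$ is bounded, has compact support, and is bounded away from zero near the origin. Also $0<h\le1$ and $nh^d\ge1$.
- **(A2)** With $s_-=\lceil s\rceil-1\le p$, the function $m$ and its partial derivatives up to order $s_-$ are bounded by $R$ on $[0,1]^d$. Those of order $s_-$ are Hölder with exponent $s-s_-$ and constant $R$.
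- **(A3)** The density of $X$ lies between $1/R$ and $R$ on $[0,1]^d$.
- **(A4)** Model (1) holds with a continuous proper distribution function $F$, $F(0)=0$, and $T$ and $C$ are independent given $X$.
- **(A5)** $F(t_0)\ge1/R$ and $P(C\ge t_0\mid X)\ge1/R$.
- **(A6)** $P(C\ge t)>0$ whenever $F(t)<1$.
- **(A7)** $\epsilon=1/\lceil n^a\rceil$ for a fixed $a$ with $1/(2s+d)<a<1/d$.

Since $P(\Delta=1\mid X)\le e^RF(t_0)+P(C\ge t_0\mid X)$, condition (A5) holds for a suitable $t_0$ and $R$ whenever $P(\Delta=1\mid X)$ is bounded away from zero. Condition (A6) is needed for identifiability: if it fails, changing the hazard after the end of follow-up changes $\theta$ but not the data.

**Notation.** Constants in $\lesssim$, and positive constants $c_j$, depend only on $d,s,p,R,K,a$. We write $\|\cdot\|_j$ for the $L^j(P)$ norm and $\|\cdot\|_\infty$ for the supremum over time. Put $\rho=\rho_n$, $\bar n=n\epsilon^d$, $N=\sum_iN_i$, and
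$$
B(t)=\sum_i\theta(X_i)I(Y_i\ge t),\qquad \mathbb W(t)=\frac1n\sum_iW_iI(Y_i\le t)=\int_0^t\frac{dN}{ny},
$$
$$
\tilde B=\hat B/F(t_0),\qquad \tilde A=F(t_0)\hat A,\qquad \tilde A_k(t)=\tilde A(t\wedge\hat\zeta_k).
$$
Then $\tilde A_1=\tilde A$, $\hat F_k=\tilde A_k/\tilde A_k(\infty)$, and $d\tilde A=dN/\tilde B$ after $t_0$.

Let $\mathcal F_t$ be generated by all covariates and the observations up to time $t$. The processes $M_i(t)=N_i(t)-\theta(X_i)F(t\wedge Y_i)$ are martingales without common jumps, and $N$ has compensator $\int B\,dF$. We may assume that $n$ exceeds any fixed constant, since the errors in Theorem 1(a) are at most one and $\rho\gtrsim n^{-1/2}$.

Two elementary facts are used. For independent and identically distributed pairs $(V_i,Y_i)$, symmetrization and Doob's inequality, applied after ordering the $Y_i$, give
$$
\Big\|\sup_t\Big|\sum_i\{V_iI(Y_i\le t)-EV_iI(Y_i\le t)\}\Big|\Big\|_2\le4\sqrt n\,\|V_1\|_2 , \tag{9}
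$$
and likewise with $Y_i\ge t$. Also, since $y(t)\ge e^{-R}P(Y\ge t)$,
$$
P\{y(Y)<u\}\le e^Ru . \tag{10}
$$

**Proof of Lemma 1.** We have $P(\Delta=1,Y\in dt)=y(t)\,dF(t)$, and $y>0$ $F$-almost everywhere by (A6). This gives the identity.

The integral in (4) is continuous and nonincreasing in $\rho$, is at most one, and tends to one as $\rho\downarrow0$. Hence there is exactly one positive root. The bound $y\le e^R$ gives $\rho_n\gtrsim n^{-1/2}$. For fixed $\rho>0$ the integral tends to zero, so $\rho_n\to0$. Finally $n\rho_n\to\infty$, so $L(n\rho_n)\to\int dF/y$. ∎

In terms of $w=1/(n\rho y)$, Lemma 1 says that
$$
\int\min(1,w)\,dF=\rho,\qquad nE\{\Delta g(Y)\}=\rho^{-1}\int\frac gw\,dF . \tag{11}
$$

**Lemma 2.** *There is an event $\mathcal E\in\mathcal F_{t_0}$ with $P(\mathcal E^c)\lesssim1/n$ such that:*

*(i) on $\mathcal E$, $|\tilde B-B|\lesssim(\bar n^{-1/4}+\epsilon^s)B$ at all times, and in particular $B/2\le\tilde B\le2B$;*

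*(ii) $\|I_{\mathcal E}\{\tilde B(t)-ny(t)\}\|_2\lesssim\{ny(t)\}^{1/2}+\epsilon^sny(t)$ for each $t$;*

*(iii) $\|I_{\mathcal E}\sup_{t\le t_0}|\tilde A(t)-F(t)|\|_2\lesssim n^{-1/2}+\epsilon^s$.*

**Proof.** By (A2), (A3) and (A5), $EG_Q(t_0)\succeq2c_1\bar nI$. Let $\mathcal E_0$ be the event that, in both halves, every cube has $G_Q(t_0)\succeq c_1\bar nI$ and contains at most $c_2\bar n$ subjects. For large $c_2$, Bernstein's inequality applied entrywise gives $P(\mathcal E_0^c)\lesssim ne^{-c_3\bar n}\lesssim1/n$, because $\bar n$ grows as a power of $n$.

Let $\omega_j^\circ(t,u)$ equal $\omega_j(t,u)$ if $G_Q(t)\succeq c_1\bar nI$ and the half has at most $c_2\bar n$ subjects in $Q$, and zero otherwise. These weights are predictable and $O(1/\bar n)$. They agree with $\omega_j$ on $\mathcal E_0$ for $t\le t_0$.

On $\mathcal E_0$ the weights reproduce polynomials of degree $p$, and $\sum_j|\omega_j|\lesssim1$. On each cube, $\theta$ is within $O(\epsilon^s)$ of such a polynomial. Hence, on $\mathcal E_0$ and uniformly in $t\le t_0$ and $u$,
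$$
\hat\Lambda_{\mathcal I}(t\mid u)=\theta(u)F(t)+U_{\mathcal I}(t,u)+O(\epsilon^s),\qquad
U_{\mathcal I}(t,u)=\sum_{j\in\mathcal I}\int_0^t\omega_j^\circ(\cdot,u)\,dM_j . \tag{12}
$$
Let $\mu$ be a finite measure. The martingale $\int U_{\mathcal I}(t,u)\mu(du)$ has at most $c_2\bar n$ jumps from the cube $Q$, each of size $O(\mu(Q)/\bar n)$. The Burkholder–Davis–Gundy inequality gives, for each fixed $j\ge2$,
$$
\Big\|\sup_{t\le t_0}\Big|\int U_{\mathcal I}(t,u)\,\mu(du)\Big|\Big\|_j\lesssim\Big\{\bar n^{-1}\sum_Q\mu(Q)^2\Big\}^{1/2}. \tag{13}
$$

On each cube $U_{\mathcal I}(t_0,\cdot)$ is a polynomial, so its supremum is bounded by a constant times its maximum on a grid of $(p+1)^d$ points. Apply (13) to point masses with $j$ large. A union bound shows that $\max_{\mathcal I}\sup_u|U_{\mathcal I}(t_0,u)|\le\bar n^{-1/4}$ except with probability $O(1/n)$. Let $\mathcal E$ be the intersection of this event with $\mathcal E_0$. On $\mathcal E$ the truncation at $1/n$ in step 2 is inactive, and (i) follows.

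For (ii), condition on the half complementary to $\mathcal I$, and let $\mu$ count the covariates of its subjects with $Y_i\ge t$. The binomial counts satisfy $E\mu(Q)^2\lesssim\bar nE\mu(Q)$, and $\sum_QE\mu(Q)\lesssim ny(t)$. By (12) and (13),
$$
\|I_{\mathcal E}(\tilde B-B)(t)\|_2\lesssim\{ny(t)\}^{1/2}+\epsilon^s\|B(t)\|_2 .
$$
Since $EB=ny$ and $\operatorname{Var}B\lesssim ny$, (ii) follows.

For (iii), take Lebesgue measure in (13), whose right side is then $n^{-1/2}$. On $\mathcal E$ we have $\bar\Lambda(t_0)\gtrsim1$, so (12) gives the stated bound for $\bar\Lambda/\bar\Lambda(t_0)-F/F(t_0)$. Taking a running maximum and truncating at one cannot increase this uniform error. ∎

**Lemma 3.** *Let $D=\{t\in[0,\infty]:y(t)\ge u\}$ with $0<u\le y(t_0)$, and put $v(D)^2=\int_D(ny)^{-1}dF$. Then*
$$
\Big\|I_{\mathcal E}\sup_D|\tilde A-F|\Big\|_2\lesssim v(D)+\epsilon^s, \tag{14}
$$
$$
\Big\|I_{\mathcal E}\sup_D|\tilde A-\mathbb W|\Big\|_1\lesssim\int_D(ny)^{-1/2}dF+\epsilon^s. \tag{15}
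$$

**Proof.** Note that $n^{-1/2}\lesssim\int_D(ny)^{-1/2}dF\le v(D)$. By (9) and Lemma 1, $\|\sup_D|\mathbb W-F|\|_2\le4v(D)$, and the corresponding bound over $[0,t_0]$ is $O(n^{-1/2})$. In view of Lemma 2(iii), it remains to bound $\int g\,dN$, where
$$
g(t)=I_{\mathcal E}\,I\{t\in D,\ t>t_0,\ B(t)>0\}\,\Big|\frac1{\tilde B(t)}-\frac1{ny(t)}\Big| .
$$
This process is predictable, because $\mathcal E$ and the $\hat\vartheta_i$ are $\mathcal F_{t_0}$-measurable.

Lemma 2(i) gives $gB\le2I_{\mathcal E}|\tilde B-ny|/(ny)$. By Minkowski's inequality and Lemma 2(ii),
$$
\Big\|\int gB\,dF\Big\|_2\lesssim\int_D(ny)^{-1/2}dF+\epsilon^s .
$$
Since $E\int g\,dN=E\int gB\,dF$, this proves (15).

The martingale $\int g\,(dN-B\,dF)$ has variance $E\int g^2B\,dF$, and $g^2B\lesssim I(B>0)/B+B/(ny)^2$. Now $B$ is within constant factors of a binomial variable $V$, and $E\{I(V>0)/V\}\le2/EV$. The variance is therefore $O(v(D)^2)$, which proves (14). ∎

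Write $|H|_n=(nh^d)^{-1}\sum_iK_i|H(Y_i)|$, and let primes on $\ell$ denote derivatives in $\beta$.

**Lemma 4.** *We have $E|\ell'(\beta^0;F)|^2\lesssim h^{2s}+(nh^d)^{-1}$. There are a constant $c_4$ and an event $\mathcal E'$, with $P(\mathcal E'^c)\lesssim h^{2s}+(nh^d)^{-1}$, on which $|1|_n\lesssim1$ and the following holds. For every $H\ge0$ with $|H-F|_n\le c_4$, the function (2) has a unique maximizer, and*
$$
|\hat\beta(H)-\hat\beta(F)|\lesssim|H-F|_n,\qquad|\hat\beta(F)-\beta^0|\lesssim|\ell'(\beta^0;F)| .
$$

**Proof.** Write
$$
\ell'(\beta^0;F)=\frac1{nh^d}\sum_iK_i\mathbf z_iM_i(\infty)+\frac1{nh^d}\sum_iK_i\mathbf z_i\theta(X_i)F(Y_i)\{1-e^{\mathbf z_i^T\beta^0-m(X_i)}\}. \tag{16}
$$
Given $X_i$, the variable $M_i(\infty)$ has mean zero and variance $E\{\theta(X_i)F(Y_i)\mid X_i\}=E(\Delta_i\mid X_i)$. So the first term has mean zero and covariance $S_2/(nh^d)$. The second has mean $S_1b_n+O(h^{2s})$ and variance $O(h^{2s}/(nh^d))$.

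By (A5), $E(\Delta\mid X)\gtrsim1$. With (A1) and (A3), this bounds above and below the eigenvalues of $S_1$, of $S_2$ and of $h^{-d}E\{K_1F(Y_1)\mathbf z_1\mathbf z_1^T\}$, including at boundary points $x$. The moment bound follows.

Let $\mathcal E'$ be the event that $|1|_n$ is at most twice its mean, the matrix $(nh^d)^{-1}\sum_iK_iF(Y_i)\mathbf z_i\mathbf z_i^T$ is at least half its mean, and $|\ell'(\beta^0;F)|\le c_4$. Chebyshev's inequality bounds $P(\mathcal E'^c)$.

On the unit ball around $\beta^0$, replacing $F$ by $H$ changes $\ell'$ and $\ell''$ by $O(|H-F|_n)$. For small $c_4$ we thus have, on $\mathcal E'$, both $-\ell''(\cdot;H)\succeq c_5I$ on the ball and $|\ell'(\beta^0;H)|<c_5/2$. There is then a unique maximizer inside the ball, and it is global by concavity. Strong concavity gives the two inequalities. ∎

**Proof of Theorem 1.** (a) Take $D=\{w\le1\}$, which contains $t_0$ for large $n$. By (11), $v(D)\le\rho$ and $\int_{D^c}dF\le\rho$.

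Let $J_1,\dots,J_r$ be the successive jumps of $\Xi(t)=\int_{D^c\cap[0,t]}dN/B$. The compensator of $\Xi$ is dominated by $F$ restricted to $D^c$. Therefore
$$
E\sum_jJ_j\le\rho,\qquad E\sum_{i<j}J_iJ_j=E\int\Xi(t-)\,d\Xi(t)\le\rho^2 .
$$
Because $B$ is nonincreasing, $J_j^2\le J_jJ_{j+1}$ for $j<r$. Hence
$$
E\Big(\sum_{j<r}J_j\Big)^2\le3E\sum_{i<j}J_iJ_j\le3\rho^2 .
$$

The function $\tilde A_2$ is $\tilde A$ with its last jump after $t_0$, if any, removed. If that jump lies in $D$, its size is at most $2\sup_D|\tilde A-F|$, since $F$ is continuous. So on $\mathcal E$, for $k=1,2$,
$$
\|\tilde A_k-F\|_\infty\le3\sup_D|\tilde A-F|+\rho+2\sum_{j\le r-k+1}J_j .
$$
Together with (14), this gives
$$
\big\|I_{\mathcal E}\|\tilde A_k-F\|_\infty\big\|_k\lesssim\rho+\epsilon^s . \tag{17}
$$
Since $\|\hat F_k-F\|_\infty\le\min\{1,2\|\tilde A_k-F\|_\infty\}$ and $P(\mathcal E^c)\lesssim1/n$, the first bound follows.

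The map $u\mapsto\exp(-e^u)$ is bounded and Lipschitz. Lemma 4 therefore gives
$$
|\hat\pi_k(x)-\pi(x)|\lesssim I_{\mathcal E'^c}+|\ell'(\beta^0;F)|+\|\hat F_k-F\|_\infty ;
$$
when $\|\hat F_k-F\|_\infty$ is too large for that lemma, the inequality is trivial. The second bound follows, since $\epsilon^s\le n^{-s/(2s+d)}\le h^s+(nh^d)^{-1/2}$.

(b) Let $\mathcal B$ be the event that some subject fails after $t_0$ while alone at risk. Then
$$
P(\mathcal B)=\int_{t_0}^\infty ny(t)P(Y<t)^{n-1}dF(t).
$$
The integrand is bounded away from zero where $n^{-1/\kappa}\le1-F(t)\le2n^{-1/\kappa}$. Hence $\liminf n^{1/\kappa}P(\mathcal B)>0$.

On $\mathcal B\cap\mathcal E$, the last jump of $\tilde A$ lies between $e^{-R}/2$ and $2e^R$, and $\tilde A(Y_i)=\tilde A_2(Y_i)$ for all other subjects. Fix a small $\eta>0$. By (5), (17) and Lemma 4, the event
$$
\mathcal E\cap\mathcal E'\cap\{\|\tilde A_2-F\|_\infty+|\ell'(\beta^0;F)|\le\eta\}
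$$
fails with probability $O(n^{-2s/(2s+d)}+n^{-2/(1+\kappa)})=o(n^{-1/\kappa})$. On its intersection with $\mathcal B$ we have $|\tilde A-F|_n\lesssim\eta+(nh^d)^{-1}$. By (3) and Lemma 4,
$$
\hat m_1(x)-m(x)\ge\log(1+e^{-R}/2-\eta)-O\{\eta+(nh^d)^{-1}\}.
$$
For small $\eta$ this exceeds a positive constant, which proves (b). ∎

**Proof of Theorem 2.** The bandwidth conditions give $h\to0$ and $n^{-1/2}+\epsilon^s=o((nh^d)^{-1/2})$.

*Total mass.* Fix $\eta\in(0,1)$ and take $D=\{w\le1/\eta\}$. By (11), $v(D)^2\le\rho^2/\eta$, and the expected number of failures outside $D$ is
$$
\rho^{-1}\int_{D^c}w^{-1}dF\le\eta . \tag{18}
$$
If there is no such failure, both $\tilde A$ and $\mathbb W$ are constant beyond $D$. For any $t_1$ with $F(t_1)<1$, the Cauchy–Schwarz inequality gives
$$
\int_D(ny)^{-1/2}dF\le\{ny(t_1)\}^{-1/2}+\{1-F(t_1)\}^{1/2}\rho/\sqrt\eta .
$$
Letting $n\to\infty$ and then $F(t_1)\uparrow1$ shows that the integral is $o(\delta_n)$. Since $\eta$ is arbitrary, (15) yields
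$$
\tilde A(\infty)=\mathbb W(\infty)+o_p(\delta_n)=1+\rho\xi_n+o_p(\delta_n). \tag{19}
$$

Write $\xi_n=\sum_i(\xi_{ni}-E\xi_{ni})$ with $\xi_{ni}=\Delta_iw(Y_i)$. By (11), the terms with $w(Y_i)\le1$ have total variance at most one, and the others have total mean at most one. Hence $E|\xi_n|\le3$. The same identity gives $nE\min(1,\xi_{n1})^2\le1$.

*Local effect of the baseline.* Now take $D=\{y\ge\eta h^d\}$. By dominated convergence, $nh^dv(D)^2=\int_D(h^d/y)\,dF\to0$. So $\sup_D|\tilde A-F|=o_p(\delta_n)$ by (14). Also
$$
|\tilde A-F|_n\lesssim|1|_n\sup_D|\tilde A-F|+\|\tilde A-F\|_\infty\frac{\#\{i:Y_i\notin D\}}{nh^d}.
$$
The last ratio has mean $O(\eta)$ by (10), and $\|\tilde A-F\|_\infty=O_p(\delta_n)$ by (17). As $\eta$ is arbitrary, $|\tilde A-F|_n=o_p(\delta_n)$. By (3) and Lemma 4,
$$
\hat\beta(\hat F_1)=\hat\beta(\tilde A)+e_1\log\tilde A(\infty)=\hat\beta(F)+e_1\log\tilde A(\infty)+o_p(\delta_n).
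$$
With (19), this is (6).

*The normal term.* Lemma 4 gives $\hat\beta(F)-\beta^0=O_p((nh^d)^{-1/2})$. On the segment between these points, $-\ell''(\cdot;F)=S_1+o_p(1)$. A Taylor expansion and (16) give (7), with
$$
Z_n=\sum_iZ_{ni},\qquad Z_{ni}=(nh^d)^{-1/2}S_2^{-1/2}K_i\mathbf z_iM_i(\infty).
$$
The summands are centered and $O((nh^d)^{-1/2})$, and $\operatorname{Var}Z_n=I$. So $Z_n\to N(0,I)$.

*Independence.* At fixed arguments, the joint characteristic function of $(Z_n,\xi_n)$ differs from the product of the marginals by at most $n$ times the corresponding difference for one subject. Since $EZ_{n1}=0$, this is bounded by a constant times
$$
nE\{|Z_{n1}|\min(1,\xi_{n1})\}+nE|Z_{n1}|^2\,E\xi_{n1}.
$$
The second term is $O(1/(n\rho))\to0$. In the first, the part with $Y_1\le t_1$ is $O((nh^d)^{1/2}/(n\rho))=O(h^{d/2})$ for fixed $t_1$ with $F(t_1)<1$. By the Cauchy–Schwarz inequality, the remaining part is at most
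$$
[nE\{|Z_{n1}|^2\Delta_1I(Y_1>t_1)\}]^{1/2}\lesssim\{1-F(t_1)\}^{1/2}.
$$
Letting $F(t_1)\uparrow1$ completes (a). Part (b) follows from (7), Theorem 1(a) and Lemma 4.

*The stable term.* Suppose first only that $\int dF/y=\infty$, so that $n\rho^2\to\infty$. Put
$$
\varphi_n(\lambda)=\rho^{-1}\int(1-e^{-\lambda w})\,dF,\qquad\psi_n(\lambda)=\int_0^\lambda\varphi_n(u)\,du .
$$
By (11), $\varphi_n(\lambda)\le\max(1,\lambda)$, $\varphi_n(1)\ge1-e^{-1}$, and
$$
nE(1-e^{-\lambda\xi_{n1}})=\int(1-e^{-\lambda w})\,ny\,dF=\lambda/\rho-\psi_n(\lambda). \tag{20}
$$
Since $E(1-e^{-\lambda\xi_{n1}})\le\lambda/(n\rho)$, expanding the logarithm gives
$$
\log Ee^{-\lambda\xi_n}=\psi_n(\lambda)+O\{1/(n\rho^2)\}=\psi_n(\lambda)+o(1). \tag{21}
$$
Applied at $2\lambda$, this also shows that $e^{-\lambda\xi_n}$ is uniformly integrable.

Now use $1-e^{-\lambda w}=\lambda^2\int_0^\infty\min(w,v)e^{-\lambda v}dv$ and (4). Under regular variation,
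$$
\varphi_n(\lambda)=\lambda^2\int_0^\infty\frac{L(n\rho v)}{L(n\rho)}e^{-\lambda v}dv\longrightarrow\varphi(\lambda)=\Gamma(3-\alpha)\lambda^{\alpha-1}.
$$
Dominated convergence applies because the ratio is at most $\max(1,v)$. By (21), every subsequential limit of the tight sequence $\xi_n$ satisfies (8). This transform determines the law, and (c) follows. ∎

**Proof of Theorem 3.** We begin with the case $\int dF/y=\infty$. The law $P_{n,\lambda}$ has the form (1), with
$$
\nu_{n,\lambda}=1-\rho\varphi_n(\lambda),\qquad m_{n,\lambda}=m+\log\nu_{n,\lambda},\qquad dF_{n,\lambda}=e^{-\lambda w}dF/\nu_{n,\lambda}. \tag{22}
$$
Since $\nu_{n,\lambda}\to1$ and $w\to0$ uniformly on $[0,t_0]$, it belongs to $\mathcal N(P)$ for large $n$.

Put $V_i=\theta(X_i)\int_0^{Y_i}(1-e^{-\lambda w})\,dF$. The log likelihood ratio of the sample under $P_{n,\lambda}$ to that under $P$ is $-\lambda\sum_i\xi_{ni}+\sum_iV_i$, and $nEV_1$ equals (20). By Minkowski's inequality, and then the Cauchy–Schwarz inequality and (11) on $(t_1,\infty)$,
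$$
\sqrt n\,\|V_1\|_2\lesssim\int\min(1,w)(ny)^{1/2}dF\le\{n\rho^2y(t_1)\}^{-1/2}+\{1-F(t_1)\}^{1/2}.
$$
Hence $nEV_1^2\to0$, and under $P$
$$
\log\frac{dP_{n,\lambda}^{\otimes n}}{dP^{\otimes n}}=-\lambda\xi_n-\psi_n(\lambda)+o_p(1). \tag{23}
$$
By tightness, (21) and uniform integrability, every subsequential limit of the likelihood ratio is positive and has mean one. By Le Cam's first lemma, the two sequences of laws are mutually contiguous (van der Vaart (1998), Lemma 6.4).

(a) On $\mathcal N(P)$, the functions $y$ are within constant factors of one another, and $dF'\le2\,dF$. By (4), $\rho_n(P')\lesssim\rho_n(P)$. Theorem 1(a) gives the upper bound.

For the lower bound, let $\int dF/y=\infty$. By (22) and $\varphi_n(1)\ge1-e^{-1}$, the cure rates under $P$ and $P_{n,1}$ differ by at least a constant times $\rho$. So do the values of $F(t_0)$, because $\int_0^{t_0}w\,dF\lesssim1/(n\rho)=o(\rho)$. Suppose an estimate had error $o_p(\rho)$ under both laws along a subsequence. By contiguity it would be within $o_p(\rho)$ of both values under $P$, which is impossible. If instead $\int dF/y<\infty$, then $\rho=o(n^{-s/(2s+d)})$ and this step is not needed.

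For the term $n^{-s/(2s+d)}$ we use the standard two-point argument (Tsybakov (2009), Chapter 2). Let $h_0=n^{-1/(2s+d)}$, and let $\phi$ be smooth and compactly supported with $\phi(0)=1$. Replace $m$ by $m+g$, where $g=\eta h_0^s\phi((\cdot-x)/h_0)$. For small $\eta$ the new law is in $\mathcal N(P)$. The Kullback–Leibler divergence between the samples is
$$
nE[\Delta\{e^{g(X)}-1-g(X)\}]\lesssim\eta^2 .
$$
By Pinsker's inequality their total variation distance is at most $1/2$ for small $\eta$, while the cure rates at $x$ differ by order $h_0^s$. This proves (a).

(b) The hypothesis implies $\int dF/y=\infty$. Let $H=\nu_{n,1}F_{n,1}$. With $\lambda=1$ we have $|H(Y_i)-F(Y_i)|\lesssim V_i$, so
$$
E|H-F|_n\lesssim h^{-d/2}\|V_1\|_2=o((nh^d)^{-1/2}).
$$
By (3) and Lemma 4, under $P$,
$$
e_1^T\{\hat\beta(F_{n,1})-\hat\beta(F)\}=\log\nu_{n,1}+o_p((nh^d)^{-1/2}).
$$
If $m_n^*$ existed, contiguity would make the left side $o_p((nh^d)^{-1/2})$. Since $|\log\nu_{n,1}|\ge(1-e^{-1})\rho$, this forces $nh^d\rho^2\to0$, a contradiction.

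(c) Pass to a subsequence along which $(\{m_n^*-m(x)\}/\rho,\ \xi_n)$ converges jointly to $(\xi^*,\xi)$ under $P$. Apply Le Cam's third lemma (van der Vaart (1998), Theorem 6.6) with (22) and (23). The limit of $\{m_n^*-m_{n,\lambda}(x)\}/\rho$ under $P_{n,\lambda}$ is the law of $\xi^*+\varphi(\lambda)$ under the measure with density $e^{-\lambda\xi}/Ee^{-\lambda\xi}$. By hypothesis,
$$
E[\{\xi^*+\varphi(\lambda)\}e^{-\lambda\xi}]=0,\qquad0\le\lambda\le1, \tag{24}
$$
and these integrals converge absolutely.

Differentiating (8) shows that (24) also holds with $\xi$ in place of $\xi^*$. Thus the signed measure $\mathcal A\mapsto E\{(\xi^*-\xi)I(\xi\in\mathcal A)\}$ has a Laplace transform that vanishes on $(0,1)$. The measure is therefore zero, that is, $E(\xi^*\mid\xi)=\xi$. Jensen's inequality gives the bound.

If $nh^d\rho^2\to\infty$, Theorem 2(a) gives $\{\hat m_1(x)-m(x)\}/\rho=\xi_n+o_p(1)$. For this estimate $\xi^*=\xi$, so (24) holds and equality is attained. ∎

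**Proof of Theorem 4.** We use a classical fact on self-normalized sums (Logan et al. (1973); see also Romano and Wolf (1999)). Suppose the $V_i$ are independent and identically distributed with mean zero, and $a_n^{-1}\sum V_i$ has a nondegenerate stable limit of index in $(1,2]$. Then $(a_n^{-1}\sum V_i,\ a_n^{-2}\sum V_i^2)$ converges to a pair $(\xi,\chi)$ with $\chi>0$, and $\xi/\sqrt\chi$ has a continuous distribution.

If $L$ is unbounded, apply this with $V_i=W_i-1$ and $a_n=n\rho$, noting that $\sum W_i^2-\sum V_i^2=O_p(n)=o_p(a_n^2)$. It follows that $\sum W_i^2/(n\rho)^2$ is bounded away from zero and infinity in probability. Also, with
$$
\mathcal T_n=\sum_{i\le n}(W_i-1)\Big/\Big(\sum_{i\le n}W_i^2\Big)^{1/2},
$$
the variable $|\mathcal T_n|$ has a continuous limiting distribution function $\Psi$. If $L$ is bounded, then $0<\operatorname{Var}W<\infty$, and the central limit theorem and the law of large numbers give the same conclusions.

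We next compare $\hat W_i$ with $W_i$. By (9) and (10), $E\sup_{t:\,ny(t)<u}|B(t)-ny(t)|^2\lesssim u$. Summing over dyadic ranges of $ny$ gives
$$
E\sup_{w\le1/\eta}|B/(ny)-1|^2\lesssim\rho/\eta .
$$
By (18), $B/(ny)=1+O_p(\rho^{1/2})$ uniformly over the failure times. At a failure,
$$
\hat W_i/W_i=ny(Y_i)/\{\tilde A(\infty)\tilde B(Y_i)\}.
$$
Regular variation with index below one and (4) imply that $\rho$ decays as a power of $n$. Lemma 2(i) and (17) now show that
$$
\eta_n=\max_{i:\,\Delta_i=1}|\hat W_i/W_i-1|=O_p(n^{-c})\quad\text{for some }c>0 .
$$

When $\eta_n\le1/2$, replacing $W_i$ by $\hat W_i$ changes a finite block ratio $r$ by at most $2\eta_n(\sqrt l+r)$, and $\eta_n\sqrt l\to0$ in probability. The ratios computed from the $W_i$ are independent copies of $|\mathcal T_l|$, and their number tends to infinity. Hence the empirical distribution of the estimated ratios converges uniformly to $\Psi$ in probability. So $\hat q=O_p(1)$ and $\Psi(\hat q)\to1-\tau$ in probability.

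Chebyshev's inequality gives $\hat S_j-S_j\to0$ in probability, and $b_n=o((nh^d)^{-1/2})$. Theorem 2(a) can therefore be written as
$$
\hat m_1(x)-m(x)=\hat\sigma Z_n'+\hat\rho\,\mathcal T_n',
$$
where $Z_n'\to N(0,1)$ and $\mathcal T_n'=\mathcal T_n+o_p(1)$. Here $\hat\sigma$ and $\hat\rho$ have exact orders $(nh^d)^{-1/2}$ and $\rho$ in probability, which gives the length.

Each of the events $|Z_n'|\le q$ and $|\mathcal T_n'|\le\hat q$ has probability tending to $1-\tau$, and together they imply coverage. This gives the bound $1-2\tau$. If $\hat\rho/\hat\sigma$ tends to $0$ or $\infty$, coverage agrees with the first or the second event up to $o_p(1)$ terms. Continuity of the limit laws then gives $1-\tau$. ∎
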